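# On the Consistency of Ordinal Regression Methods with Low-Rank Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard threshold-based surrogates for ordinal regression are consistent when every sample has its own thresholds, and can fail when all samples share them. We ask how fast consistency is recovered when the thresholds vary in a learned subspace of dimension $d$. The answer separates three surrogates that are all consistent with free thresholds. With $k$ classes, the worst-case excess absolute error of the all-threshold hinge loss is of order $k/d$, and no convex non-increasing margin loss does better. For the logistic and exponential losses it is $k/\sqrt d$ up to a factor $\log d$, so learning the subspace is polynomially worse than fixing it in advance. For the proportional odds model it is of order $\sqrt{k(k-1-d)}$, which stays proportional to $k$ until the thresholds are almost entirely free.

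## 1 Introduction

Ages, clinical scores and product ratings are labels on a finite ordered scale. The usual way to predict them is to compute a real score and locate it among $k-1$ increasing thresholds. The score and the thresholds are fitted by minimizing a *surrogate loss*, most often the all-threshold loss [3, 6, 14] or the negative log-likelihood of the proportional odds model [8].

Pedregosa, Bach and Gramfort [10] showed that both surrogates are consistent for the absolute error with *free thresholds*, which may depend arbitrarily on the sample. They also pointed out that such guarantees need not carry over to *common thresholds*, which are the same for all samples. These two settings are the ends of a scale: a sample controls one number in the second and $k-1$ numbers in the first. In between, a sample controls $d$ numbers, as in a location-scale model ($d=2$) or a network that computes ordered thresholds from a last hidden layer of width $d$.

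We ask what each intermediate value of $d$ guarantees. The Bayes predictor can already be represented with $d=1$, so any excess error is due to the surrogate.

We prove (**Result 1**) that the all-threshold hinge loss has worst-case excess error of order $k/d$, which is optimal among margin losses, and (**Result 2**) that smooth margin losses attain only $k/\sqrt d$, up to a logarithm. We then determine (**Result 3**) the order for the proportional odds model at every $d\ge2$. For that model, withholding a single dimension can cost an absolute error of order $\sqrt k$.

**Notation.** We write $[k]=\{1,\dots,k\}$, $n=k-1$ and $\sigma(t)=1/(1+e^{-t})$. The all-ones vector is $\mathbf 1$. The *increments* of $\mathbf g\in\mathbb R^n$ are $(\nabla\mathbf g)_y=g_y-g_{y-1}$ for $2\le y\le n$. The positive constants $c,C$, and those implicit in $O(\cdot)$, may depend on the margin loss but never on $k$ or $d$.

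## 2 Problem Setting

Let $(X,Y)$ have distribution $P$ on $\mathcal X\times[k]$, where $\mathcal X$ is infinite, and put $F_i(x)=P(Y\le i\mid X=x)$. A score $f$ and ordered thresholds $\boldsymbol\theta$ matter only through $\mathbf g(x)=\boldsymbol\theta(x)-f(x)\mathbf 1$, which satisfies $g_1\le\dots\le g_n$. The prediction is $1+\#\{i:g_i\le0\}$.

Say that $g_i$ has the *wrong sign* if $g_i\le0$ and $F_i>1/2$, or if $g_i>0$ and $F_i<1/2$. The absolute error counts the thresholds between the label and the prediction. Its expectation $\mathcal R$ therefore exceeds the Bayes risk by

$$\mathcal R(\mathbf g)-\mathcal R^*=\mathbb E\sum_{i=1}^n|2F_i-1|\;\mathbb 1\{g_i\text{ has the wrong sign}\}.\tag{1}$$

A *margin loss* is a convex non-increasing function $\phi:\mathbb R\to\mathbb R_+$ that is differentiable at zero with $\phi'(0)<0$. We call it *smooth* if it is $C^2$ near zero with $\phi''(0)>0$. The logistic, exponential and squared hinge losses are smooth. With $g_0=-\infty$ and $g_k=\infty$, the all-threshold and proportional odds surrogates are

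$$\Psi^{\rm AT}(y,\mathbf g)=\sum_{i<y}\phi(-g_i)+\sum_{i=y}^n\phi(g_i),\qquad \Psi^{\rm CL}(y,\mathbf g)=-\log\big(\sigma(g_y)-\sigma(g_{y-1})\big).$$

**Definition.** Let $\mathcal G_d$ be the set of measurable ordered functions $\mathbf g$ whose values lie in some affine subspace of dimension $d$. A *$\xi$-minimizer* is a member of $\mathcal G_d$ whose $\Psi$-risk is within $\xi$ of the infimum over $\mathcal G_d$. The *worst-case excess error at rank $d$* is

$$\mathcal E(k,d)=\sup_P\ \lim_{\xi\downarrow0}\ \sup\{\mathcal R(\mathbf g)-\mathcal R^*:\mathbf g\text{ is a }\xi\text{-minimizer}\}.$$

We write $\mathcal E_\phi$ for $\Psi^{\rm AT}$ and $\mathcal E_{\rm CL}$ for $\Psi^{\rm CL}$.

The subspace is learned together with everything else. Common thresholds belong to $\mathcal G_1$, and $\mathcal G_{k-1}$ is the free setting. Each lower bound below uses finitely many instances and holds for *every* $\xi$-minimizer once $\xi$ is small, so none depends on tie-breaking.

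**Related work.** For free thresholds, excess risk bounds appear in [11] and [9], building on Bartlett et al. [1]. For common thresholds, [11] gives sufficient conditions for consistency. The closest work is that of Yamasaki and Tanaka [15], who study the excess error of common-threshold minimizers through special models and experiments.

Intermediate models have been proposed repeatedly [7, 8, 12, 16], but we know of no worst-case analysis of their error in terms of the rank. Dimension lower bounds for convex surrogates [4, 13] do not provide one, since the absolute error has a consistent surrogate in dimension one. Polyhedral losses are known to transfer excess risk linearly and smooth losses at a square-root rate [5]. This explains our all-threshold upper bounds. It does not give the lower bounds, because the binary examples that make the transfer tight are fitted exactly at rank one.

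## 3 Calibration at Intermediate Ranks

The table lists our results, up to constant factors.

| Surrogate | Worst-case excess error | Range |
|---|---|---|
| all-threshold, hinge | $k/d$ | $C\le d\le k/C$ |
| all-threshold, smooth | between $k/(\sqrt d\log d)$ and $k/\sqrt d$ | $d\ge C$, $\ d\log d\le k/C$ |
| proportional odds | $\sqrt{k(k-1-d)}$ | $2\le d\le k-1$ |

### 3.1 The all-threshold approach with a general margin loss

Define

$$Q(a,t)=a\phi(t)+(1-a)\phi(-t),\qquad H(a)=\inf_tQ(a,t),\qquad D(a,t)=Q(a,t)-H(a).$$

Up to an additive constant, the $\Psi^{\rm AT}$-risk is $\Delta(\mathbf g)=\mathbb E\sum_iD(F_i,g_i)$.

The function $\psi(s)=\phi(0)-H(\frac{1+s}2)$ is convex, vanishes at zero and is positive on $(0,1]$ [1]. For the hinge loss $\psi(s)=s$, and for a smooth loss Taylor's formula gives $\psi(s)\ge cs^2$. If $g_i$ has the wrong sign, then $Q(F_i,g_i)\ge\phi((2F_i-1)g_i)\ge\phi(0)$. Together with (1) and Jensen's inequality, this gives the bound of [11]:

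$$\psi\Big(\frac{\mathcal R(\mathbf g)-\mathcal R^*}{n}\Big)\le\frac{\Delta(\mathbf g)}n.\tag{2}$$

**Lemma 1.** *Let $\phi$ be a margin loss and $1\le d\le n$.*

*(i) We have $\inf_{\mathcal G_d}\Delta\le4\phi(0)n/d$, and hence $\psi(\mathcal E_\phi(k,d)/n)\le4\phi(0)/d$.*

*(ii) Divide $[n]$ into $d$ intervals of length at most $\lceil n/d\rceil$, and minimize only over ordered functions that are constant on each interval. Then the limiting excess error is at most $\lceil n/d\rceil$.*

*Proof.* Let $\bar F_i$ be the average of $F$ over the interval containing $i$. Let $t_M(a)$ be the smallest minimizer of $Q(a,\cdot)$ on $[-M,M]$. Since $\phi(t)-\phi(-t)$ is non-increasing, $t_M$ is non-decreasing. So $g_i=t_M(\bar F_i)$ defines a member of $\mathcal G_d$, and as $M\to\infty$,

$$\Delta(\mathbf g)\to\mathbb E\sum_i\big(H(\bar F_i)-H(F_i)\big).$$

Because $F$ is monotone, the sum is at most $\lceil n/d\rceil$ times the total variation of $H$. That variation is at most $2\phi(0)$, since $H$ is concave with values in $[0,\phi(0)]$. With (2), this proves (i).

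For functions that are constant on the intervals, replacing $F$ by $\bar F$ changes neither $\mathcal R$ nor the $\Psi^{\rm AT}$-risk. The construction above and (2), applied to $\bar F$, show that near-minimizers approach the smallest value of $\mathcal R$ in this class. The sequence $F_i-1/2$ takes both signs in at most one interval, which proves (ii). □

**Result 1.** *For every margin loss, $\mathcal E_\phi(k,d)\ge ck/d$ whenever $C\le d\le k/C$. For the hinge loss, $\mathcal E_\phi(k,d)\le4k/d$ for all $d$.*

*Proof.* The upper bound is Lemma 1. For the lower bound, let $X$ be uniform on $[n]$. At instance $m$, set $F^m_i=1/4$ for $i\le m$ and $F^m_i=2/3$ for $i>m$. Put

$$h=H(2/3)-H(1/4)=\psi(1/2)-\psi(1/3)>0.$$

Let $(\mathbf g^m)_m$ be a $\xi$-minimizer with $\xi\le h/(4n)$. Write $\Delta_m(\mathbf g)=\sum_iD(F_i^m,g_i)$ and $V_m=\Delta_m(\mathbf g^m)$. By Lemma 1, the average of $V_m$ is $O(n/d)$. Giving instance $m$ the vector of another instance does not increase the rank, so

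$$V_m\le\Delta_m(\mathbf g^{m'})+h/4\qquad\text{for all }m,m'.\tag{3}$$

*The vectors are bounded away from the ends.* Choose $m'$ with $V_{m'}=O(n)$. Since $Q(a,t)\le3Q(a',t)$ for $a,a'\in[1/4,3/4]$, inequality (3) gives $V_m=O(n)$ for every $m$. For such $a$ we also have $Q(a,t)\ge|\phi'(0)||t|/4$, so $\|\mathbf g^m\|_1=O(n)$. By monotonicity, there is a constant $B$ with $|g^m_i|\le B$ for all $m$ and all $i\in[n/4,3n/4]$.

*Many diagonal entries are negative.* The function

$$\chi(t)=D(2/3,t)-D(1/4,t)=\tfrac5{12}\big(\phi(t)-\phi(-t)\big)-h$$

is continuous and non-increasing. So there is a constant $\tau>0$ with $\chi\le-h/2$ on $[-\tau,\infty)$. By (3),

$$V_m-V_{m-1}\ge-\chi(g^m_m)-h/4.$$

The right side is at least $h/4$ if $g_m^m\ge-\tau$. For every $m\in[n/4,3n/4]$ it is at least $-O(1)$.

Choose $m_1\in[n/2,2n/3]$ with $V_{m_1}=O(n/d)$, and sum over $n/4<m\le m_1$. Since $V\ge0$ and $d$ is large, the set

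$$M=\{m\in(n/4,2n/3]:g^m_m<-\tau\}$$

has at least $cn$ elements.

*Few of these vectors rise quickly.* Fix an integer $1\le w\le n/12$, and call $m\in M$ *steep* if $g^m_{m+w}>0$. Index a matrix by the steep instances in one residue class modulo $w$:

$$A_{m,m'}=g^m_{m'+w}-g^m_{m'}.$$

It is non-negative with row sums at most $2B$, so its eigenvalues have modulus at most $2B$. Its rank is at most $d+1$, so its trace is at most $2B(d+1)$. Every diagonal entry exceeds $\tau$. Summing over residue classes, there are at most $2B(d+1)w/\tau$ steep instances.

Take $w=\lfloor c'n/d\rfloor$ with $c'$ small enough that at least half of $M$ is not steep. We have $w\ge1$ when $d\le k/C$. At an instance $m\in M$ that is not steep, the coordinates $m+1,\dots,m+w$ all have the wrong sign. By (1), the excess error is at least $|M|w/(6n)$, which is of order $k/d$. □

### 3.2 The all-threshold approach with a smooth margin loss

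A smooth loss charges only about $\delta^2$ per threshold for ignoring a signal of size $\delta$. We will construct $d$ instances whose vectors cannot cheaply be made dependent while remaining ordered. The minimizer then saves a dimension by ignoring a weak signal carried by two further instances.

We certify independence as follows. If $S_1,S_2,\dots$ are disjoint sets of coordinates, the triangle inequality gives

$$\Big\|\sum_j\mathbf v_j\Big\|_1\ge\sum_j\Big(\|\mathbf v_j|_{S_j}\|_1-\|\mathbf v_j|_{S_j^c}\|_1\Big).\tag{4}$$

The use of (4) with a random sparse design comes from expander-based sparse recovery [2]. We need a version in which the supports may be widened by unequal amounts after the design is drawn.

**Lemma 2.** *There is an absolute constant $c_0\in(0,1/2)$ such that, for all integers $d\ge2$, $T\ge\log_2d$ and $L\ge1$, there are positions $u_{x,t}\in[L]$, $x\in[d]$, $t\in[T]$, with the following property. For any positive integers $\rho_x$ with $\sum_x\rho_x\le c_0L$, there are sets $B_x\subseteq[T]$ of size at least $0.9T$ such that, for each $t$, the windows $[u_{x,t}-\rho_x,\,u_{x,t}+\rho_x]$ with $t\in B_x$ are pairwise disjoint.*

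The proof is in the appendix.

**Result 2.** *For every smooth margin loss, if $d\ge C$ and $d\log d\le k/C$, then*

$$\frac{c\,k}{\sqrt d\,\log d}\le\mathcal E_\phi(k,d)\le\frac{Ck}{\sqrt d}.$$

*Proof.* The upper bound is Lemma 1. Rescaling the argument and the value of $\phi$ does not change $\mathcal E_\phi$. We may therefore assume that $\phi'<0$ and $1.98\le\phi''\le2.02$ on $[-2,2]$.

For $|s|\le1$, let $a(s)=\phi'(-s)/(\phi'(s)+\phi'(-s))$. This function is increasing, satisfies $|2a(s)-1|\ge c|s|$, and makes $s$ the minimizer of $Q(a(s),\cdot)$. By convexity,

$$D(a(s),t)\ge0.99\min\{(t-s)^2,1\},\tag{5}$$

and $D(a(s),t)\le1.01(t-s)^2$ when $|t-s|\le1$. We specify an instance by an ordered *target* $\mathbf s\in[-1,1]^n$, setting $F_i=a(s_i)$.

*The distribution.* Let $T=\lceil\log_2d\rceil$ and $\delta=\gamma/(T\sqrt d)$, where $\gamma$ is a small constant. Choose an integer $L$ and an interval $I\subset[n]$ of length $3LT\ge0.97n$, with at least $n/100$ indices on each side. Divide $I$ into $T$ blocks of length $3L$. Identify the middle third of each block with $[L]$, and take positions from Lemma 2. There are $d+2$ instances.

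- Each $x\in[d]$ has probability $1/(2d)$. Its target $\mathbf s^x$ climbs from $-1$ to $1$, with an increment $2/T$ at position $u_{x,t}$ of each block $t$.
- Two instances $+$ and $-$ have probability $1/4$ each. Their targets are $3\delta\mathbf 1$ and $-\delta\mathbf 1$.

Fitting the first $d$ instances exactly and giving the last two the vector $\delta\mathbf 1$ uses only $d+1$ points, and costs $\Delta\le2.02\,\delta^2n$. So for small $\xi$, every $\xi$-minimizer satisfies

$$\Delta(\mathbf g)\le2.03\,\delta^2n.\tag{6}$$

*The first $d$ vectors have independent increments.* Call an index $i$ *bad* for $x\in[d]$ if $|g_i^x-s_i^x|>1/(10T)$, and *good* otherwise. Let $r_x$ be the number of bad indices. By (5) and (6),

$$\sum_xr_x=O(T^2d\delta^2n)=O(\gamma^2n).$$

Put $\rho_x=\lfloor10r_x/T\rfloor+1$. Then $\sum_x\rho_x\le O(\gamma^2L)+d\le c_0L$, for small $\gamma$ and $d\log d\le k/C$. Lemma 2 supplies sets $B_x$.

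At least $0.9T$ blocks contain fewer than $\rho_x$ indices that are bad for $x$. In such a block there is a good index among the $\rho_x$ indices before the jump of $\mathbf s^x$, and another among the $\rho_x$ indices after it. Hence the window of $x$ in that block carries at least $1.8/T$ of the mass of $\nabla\mathbf g^x$.

At least $0.8T$ of these blocks belong to $B_x$. Let $S_x$ be the union of their windows. The sets $S_x$ are disjoint, and $\nabla\mathbf g^x$ has mass at least $1.44$ on $S_x$.

There are also good indices on both sides of $I$, so $|g^x_i|\le1.05$ on $I$. Writing $\nabla_I$ for the increments within $I$, we get $\|\nabla_I\mathbf g^x\|_1\le2.1$. By (4), for all coefficients $\alpha_x$,

$$\Big\|\sum_{x\in[d]}\alpha_x\nabla_I\mathbf g^x\Big\|_1\ge0.78\sum_{x\in[d]}|\alpha_x|.\tag{7}$$

Let $\mu_x$ denote the mean of $\mathbf g^x$ over $I$. The mean of $\mathbf s^x$ over $I$ has modulus at most $1/T$, so $\mu_x=O(1/T+\gamma^2)$ for $x\in[d]$.

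*The last two vectors have nearly equal means.* The targets of $\pm$ are constant. By monotonicity, a deviation from the target at an index of $I$ persists on at least $n/100$ indices. So (5) and (6) give $g^\pm_i=O(\delta)$ on $I$, and $\|\nabla_I\mathbf g^\pm\|_1=O(\delta)$.

Since $\mathbf g\in\mathcal G_d$, the $d+2$ vectors satisfy a non-trivial relation $\sum\alpha_x\mathbf g^x=0$ with $\sum\alpha_x=0$. By (7), $\alpha_+$ and $\alpha_-$ cannot both vanish, so we normalize $\max|\alpha_\pm|=1$. Then (7) gives $\sum_{x\in[d]}|\alpha_x|=O(\delta)$, and thus $\alpha_++\alpha_-=O(\delta)$. Averaging the relation over $I$ yields

$$|\mu_+-\mu_-|=O\big(\delta\,(1/T+\gamma^2+\delta)\big)\le\delta/100$$

for small $\gamma$ and large $d$.

*The instance $-$ is mispredicted.* Write $g_i^\pm=\delta(1+z_i^\pm)$, and let $\langle\cdot\rangle$ denote the mean over $I$. By (5) and (6),

$$8.46\ge\frac{4\cdot2.03}{0.99\cdot0.97}\ge\big\langle(z^+-2)^2+(z^-+2)^2\big\rangle\ge8-0.04+\big\langle(z^-)^2\big\rangle.$$

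Hence $\langle(z^-)^2\rangle\le1/2$, so $g_i^->0$ on at least half of $I$. At this instance $F_i=a(-\delta)\le1/2-c\delta$. By (1), the excess error is at least a constant times $\delta n$. □

By Lemma 1(ii), the same loss on a subspace chosen without looking at the data has excess error at most $\lceil n/d\rceil$. Optimizing the subspace can only lower the surrogate risk, yet it multiplies the worst-case excess error by at least $c\sqrt d/\log d$.

### 3.3 The cumulative link approach

The likelihood rewards a model for knowing which individual labels occur at a sample, even when this says little about the median. Almost all available dimensions can be spent in this way.

**Result 3.** *There are absolute constants $c,C$ such that, for all $2\le d\le k-1$,*

$$c\sqrt{k(k-1-d)}\le\mathcal E_{\rm CL}(k,d)\le C\sqrt{k(k-1-d)}.$$

The proof is in the appendix. The case $d=k-1$ is the consistency theorem of [10]. At $d=k-2$ the error is already of order $\sqrt k$. For $2\le d\le0.99k$ it is of order $k$, the same order as for a constant predictor.

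## 4 Conclusion and Future Work

Consistency with free thresholds says little about a surrogate once the rank is limited. When $d$ is a small fixed fraction of $k$, the all-threshold hinge loss is within a constant of the Bayes risk, while proportional odds can be off by a constant fraction of the whole scale. Smooth all-threshold losses fall between the two.

We have not closed the factor $\log d$ in Result 2, nor determined the all-threshold rates when $d$ is close to $k$. The lower bounds use the order constraint and multimodal conditional distributions, and their constants are not optimized. It would be useful to know the rates for unordered thresholds and for unimodal data.

## 5 Appendix

**Proof of Lemma 2.** We may assume $d\le c_0L$, since otherwise no radii qualify. It suffices to find positions with the following property:

> For all admissible radii, every non-empty $A\subseteq[d]$ has a member whose window meets no other window of $A$ for at least $0.9T$ values of $t$.

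Indeed, starting from $A=[d]$, we take such a member $x$, let $B_x$ be those values of $t$, remove $x$, and repeat.

Draw the positions independently and uniformly. Fix $A$ of size $s$, and put $q=c_0L/s\ge1$. Round each radius up to a multiple $j_xq$. Then $\sum_{x\in A}j_x\le2s$, which leaves at most $4^s$ possible vectors $(j_x)$. Fix one of them.

Call $x$ *small* if $j_x\le4$. At least $s/2$ members are small. Enlarge their radii to $4q$, after which the radii sum to at most $6sq$.

For each $t$, reveal the positions of the other members first, and then those of the small members one at a time. Say that a small window *collides* if it meets an earlier window. Given the past, this has probability at most

$$\frac{8sq+12sq+s}{L}\le21c_0.$$

For a given $t$, the small windows that do not collide are disjoint from one another and from the large windows. A colliding small window meets at most two of them, since all have the same length. So the number of small windows that meet another window is at most three times the number of collisions.

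If $A$ has no suitable member, there are therefore at least $sT/60$ collisions. This has probability at most $2^{sT}(21c_0)^{sT/60}$, which is at most $2^{-5sT}$ for small $c_0$. The total probability of failure is at most

$$\sum_{s\ge1}d^s\,4^s\,2^{-5sT}\le\sum_{s\ge1}4^{-s}<1.\qquad\square$$

**Proof of Result 3, upper bound.** Let $\mathrm{KL}_x$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathbf p\,\|\,\hat{\mathbf p})$, where $\mathbf p$ is the law of $Y$ at $x$ and $\hat p_y=\sigma(g_y)-\sigma(g_{y-1})$. Up to an additive constant, the $\Psi^{\rm CL}$-risk is $\mathbb E\,\mathrm{KL}_X$. A wrong sign implies $|2F_i-1|\le2|F_i-\sigma(g_i)|$. By (1) and Pinsker's inequality,

$$\mathcal R(\mathbf g)-\mathcal R^*\le n\sqrt{2\,\mathbb E\,\mathrm{KL}_X}.\tag{8}$$

Let $r=k-1-d$. If $r>\lfloor(k-2)/2\rfloor$, the trivial bound $n$ suffices. Otherwise, among the pairs $\{2,3\},\{4,5\},\dots$ of labels below $k$, select the $r$ least probable. Let $\pi(x)$ be their total conditional probability plus an arbitrarily small $\zeta>0$. Then $\mathbb E\pi\le O(r/k)+\zeta$.

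Let $\mathbf g(x)$ be the vector of cumulative logits of

$$\mathbf q=\frac{\mathbf p+\pi(\mathbf e_1+\mathbf e_k)}{1+2\pi}.$$

A selected pair $\{y,y+1\}$ has $q_y+q_{y+1}\le\min(q_1,q_k)$, so $g_{y+1}-g_{y-1}\le2\log2$. For each selected pair, replace $g_y$ by $(g_{y-1}+g_{y+1})/2$. The new function is ordered and satisfies $r$ independent linear equations, so it lies in $\mathcal G_d$.

Since $\log\sigma'$ is $1$-Lipschitz, each selected label now receives at least a third of the mass of its pair. Thus $\mathrm{KL}_x\le\log(1+2\pi)+\pi\log3\le4\pi$. Hence $\inf_{\mathcal G_d}\mathbb E\,\mathrm{KL}_X=O(r/k)$, and (8) gives the bound. □

**Proof of Result 3, lower bound.** Assume $2\le d\le k-2$, and set

$$r=\min(d-1,\ k-1-d),\qquad r'=d-1-r,\qquad\varepsilon=\varepsilon_0\sqrt{r/d},\qquad\beta=\log3.$$

Here $\varepsilon_0$ is a small absolute constant. Below, $o(1)$ denotes a quantity that tends to zero with $\varepsilon_0$, uniformly in $k$ and $d$.

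*The distribution.* Note that $2r+r'\le k-2$. For $v\in[r]$, let $y_v=1+v$ and $y_v'=k-1-r+v$, so that $y_v'-y_v\ge k/4$. We specify instances by targets $\mathbf s$, with $F_i=\sigma(s_i)$. Their probabilities are proportional to the following weights, whose sum is at most $4$.

- Two *anchors*, of weight $1$ each, have targets $\pm\beta\mathbf 1$.
- There are $r'$ *fillers*, of weight $1/d$ each. Each owns a distinct label in $\{2,\dots,k-1\}$ other than the $y_v$ and $y_v'$. Its target jumps from $-\beta$ to $\beta$ at that label.
- There are $r$ *pairs* of instances $(v,\pm)$, each instance of weight $1/(2r)$. Pair $v$ owns $y_v$ and $y_v'$. On the ranges $i<y_v$, $\ y_v\le i<y_v'$ and $i\ge y_v'$, its targets take the values $(-\beta,0,\beta)\pm\varepsilon\mathbf w$, where $\mathbf w=(-4,1,-4)$.

*A local expansion.* The cumulative logits $(-\beta,0,\beta)$ describe the uniform law on four classes. Perturb them by $\varepsilon\mathbf u'$ and by $\varepsilon\mathbf u''$, with $\mathbf u',\mathbf u''$ bounded. Since $\sigma'(\pm\beta)=3/16$ and $\sigma'(0)=4/16$, the divergence between the two resulting laws is $\frac{\varepsilon^2}{128}(N(\mathbf u'-\mathbf u'')+o(1))$, where

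$$N(\mathbf u)=9u_1^2+(4u_2-3u_1)^2+(3u_3-4u_2)^2+9u_3^2\ge16u_2^2.$$

Put $J(\mathbf u)=2u_2-u_1-u_3$. Expanding the squares gives

$$N(\mathbf u-\mathbf w)=720-144\,J(\mathbf u)+N(\mathbf u+2\cdot\mathbf 1).\tag{9}$$

Let $K=720\varepsilon^2/128$. Fit the anchors and fillers exactly, and give $(v,\pm)$ the values $(-\beta,0,\beta)\mp2\varepsilon\mathbf 1$ on its three ranges. These vectors span a space of dimension $1+r'+r=d$. By (9), their weighted divergence is $(1+o(1))K$. So for small $\xi$, every $\xi$-minimizer $\mathbf g$ satisfies

$$\sum_x\mathrm{weight}(x)\,\mathrm{KL}_x\le(1+o(1))K.\tag{10}$$

*Classifying the instances.* The *leak* of an instance is the sum of its fitted increments at the labels it does not own. Fix a small absolute constant $\kappa$, chosen before $\varepsilon_0$.

Suppose $\mathrm{KL}_x\le\kappa$. Pinsker's inequality gives $\|\mathbf g^x-\mathbf s^x\|_\infty=O(\sqrt{\mathrm{KL}_x})$. The model gives total probability at most $\mathrm{KL}_x$ to the labels of true probability zero. Since $\sigma'$ is bounded below on the range of $\mathbf g^x$, the leak is $O(\mathrm{KL}_x)$. In particular, by (10), the anchors have leak $O(\varepsilon^2)$.

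Call a filler *lost* if its divergence exceeds $\kappa$. Call a pair *lost* if its mean divergence exceeds $3K$. For small $\varepsilon_0$, each lost filler or pair contributes at least $3K/r$ to (10).

For a pair that is not lost, define $\mathbf u^\pm$ by

$$(g_1,g_{y_v},g_n)=(-\beta,0,\beta)+\varepsilon\mathbf u^\pm\qquad\text{at }(v,\pm),$$

and let $\mathbf u=(\mathbf u^+-\mathbf u^-)/2$. Then $\mathbf u^\pm=O(1)$, and both leaks are $O(\varepsilon^2)$. Call the pair *split* if $|J(\mathbf u)|\ge\sqrt\varepsilon$, and *tied* otherwise.

Merging the labels into the four groups cut by thresholds $1$, $y_v$ and $n$ can only reduce a divergence. Since $N$ is convex and even, the mean divergence of the pair is at least $\frac{\varepsilon^2}{128}(N(\mathbf u-\mathbf w)-o(1))$. For a tied pair, (9) bounds this below by

$$K\Big(1-o(1)+\frac{(u_2+2)^2}{45}\Big).\tag{11}$$

*Counting dimensions.* Take both anchors, every filler that is not lost, one instance from each tied pair, and both instances from each split pair. We claim that their vectors are affinely independent.

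Suppose $\sum\alpha_x\mathbf g^x=0$ and $\sum\alpha_x=0$. Let $A$ be the sum of $|\alpha_x|$ over the instances other than the anchors. The equations $\sum\alpha_x=0$ and $\sum\alpha_xg^x_1=0$ show that the anchors have coefficients $O(A)$. Their contribution to $\sum\alpha_x\nabla\mathbf g^x$ therefore has $\ell_1$ norm $O(\varepsilon^2A)$.

A chosen filler or tied instance has increments summing to at least $2$ on its own labels, and leak at most $1$. For a split pair, the increments on its own labels form a $2\times2$ matrix with rows

$$\big(\beta+\varepsilon(u_2^\pm-u_1^\pm),\ \ \beta+\varepsilon(u_3^\pm-u_2^\pm)\big)+O(\varepsilon^2).$$

Its determinant is $2\beta\varepsilon J(\mathbf u)+O(\varepsilon^2)$. Its smallest singular value is thus at least $c\varepsilon^{3/2}$, which dominates the leaks.

Apply (4) with one summand for each filler or pair, and with the owned labels as the disjoint sets. The instances other than the anchors contribute a vector of $\ell_1$ norm at least $c'\varepsilon^{3/2}A$. For small $\varepsilon_0$ this forces $A=0$, and then all coefficients vanish. This proves the claim.

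An affinely independent family of values of $\mathbf g$ has at most $d+1=2+r'+r$ members. Writing $m_{\rm lost}$ for the number of lost fillers and pairs, we obtain

$$m_{\rm split}\le m_{\rm lost},\qquad\text{and hence}\qquad r\le2m_{\rm lost}+m_{\rm tied}.\tag{12}$$

*Counting errors.* Let $m'$ be the number of tied pairs with $u_2\ge-1$. By (10) and (11),

$$3m_{\rm lost}+m_{\rm tied}+m'/45\le(1+o(1))\,r.$$

With (12), this gives $m_{\rm lost}+m'/45\le o(1)\,r$. Using (12) again, at least $r/2$ pairs are tied and have $u_2<-1$.

In each of these pairs, either $u_2^+<-1$ or $u_2^->1$.

- In the first case, the instance $(v,+)$ has $g_i\le-\varepsilon+O(\varepsilon^2)<0$ for all $y_v\le i<y_v'$, whereas $F_i=\sigma(\varepsilon)$.
- In the second case, the instance $(v,-)$ has $g_i>0$ on that range, whereas $F_i=\sigma(-\varepsilon)$.

Each such instance has probability at least $1/(8r)$. By (1),

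$$\mathcal R(\mathbf g)-\mathcal R^*\ge\frac r2\cdot\frac1{8r}\cdot\frac k4\,\tanh\frac\varepsilon2\ \ge\ c\,k\sqrt{r/d}.$$

Finally, $r/d\ge(k-1-d)/(2k)$, which gives the stated bound. □
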